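# Certifying Expectations Instead of Models in Factored-state MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study factored-state MDPs with $n$ binary factors, each having at most $k$ unknown parents. Existing structure learners treat a state as known once they can vouch for all $n$ of its transition probabilities, although a planner needs only expectations of value functions. We determine the cost of vouching for $K$ such expectations. For fixed $k$ and accuracy, it is $n^k\min\{1+\ln K,\sqrt n\}$ samples, up to logarithmic factors. The same law governs episodic reinforcement learning with $K$ reward functions, up to a polynomial in the horizon. In particular, the optimal exponent of $n$ is $k$ for learning to act and $k+\frac12$ for learning the model.

## Introduction

Dynamic Bayesian networks (DBNs) describe large Markov decision processes (MDPs) by giving each state factor a few parents. Strehl, Diuk, & Littman (2007) showed that efficient exploration is possible when the parents are unknown. Their algorithm, SLF-Rmax, runs one learner per factor and action. Each learner either predicts a probability accurately or refuses, and the agent explores wherever some learner refuses.

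With $n$ factors and in-degree $k$, their bound grows as $n^{2k+3}$. Diuk, Li, & Leffler (2009) improved the single-factor learner and obtained $n^{k+3}$. Rosenberg & Mansour (2021) proved regret of order $n^{k+1}\sqrt T$ over $T$ steps. General episodic methods (Sun et al. 2019; Liu et al. 2023a) pay at least a rank times the logarithm of the number of models, which is $n^{k+1}$ with the natural features. Each of these bounds charges for the $n^k$ candidate parent sets and again for the $n$ factors.

The Bellman equation, however, combines the $n$ predictions into one number, the expected value of the next state. How much cheaper is it to certify only that number? The answer is not obvious, since this expectation can depend on every input bit and on all $n$ unknown structures.

We make two contributions. Let
$$L=\min\{1+\ln K,\ \sqrt n\}.$$
First, we show that certifying the expectations of $K$ arbitrary bounded functions costs $\tilde\Theta(n^kL)$ at fixed accuracy. A function of all $n$ outputs is thus essentially no more expensive than one output. Second, we show that $\tilde\Theta(An^kL)$ episodes are necessary and sufficient to solve $K$ tasks with $A$ actions, up to a polynomial in the horizon and inverse accuracy. For one task, any algorithm that certifies its model therefore wastes a factor $\sqrt n$. We assume nothing about reachability, mixing, or the size of the transition probabilities.

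The closest analogue is in tabular MDPs, where $K$ tasks cost a factor $\log K$ (Zhang, Ma, & Singla 2020) until this reaches the number of states (Jin et al. 2020). Here the growth stops at the square root of the number of parameters of a next-state distribution.

Our concern is experience, and our algorithms may use exponential computation. Unlike those of Strehl, Diuk, & Littman, our upper bounds use independent inputs or episodic resets. Our reinforcement-learning bound improves on earlier ones when $n$ is large relative to the horizon and inverse accuracy. For their no-reset setting we prove only a lower bound, of order $n^{k+1/2}$ for deterministic algorithms.

We first define the prediction problem. We then show that a small subset of the pair statistics of SLF-Rmax suffices, and build two predictors from it. A reduction to reinforcement learning and the lower bounds follow.

## Background

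A *$k$-junta* is a function on $\{0,1\}^n$ that depends on at most $k$ positions. For a tuple $f=(f_1,\dots,f_n)$ of $[0,1]$-valued $k$-juntas, let $T_f(\cdot|x)$ be the law of independent bits with means $f_i(x)$. Write $T_fV(x)$ for the expectation of $V$ under this law.

**Definition 1** *An* **episodic factored-state MDP** *has states $\{0,1\}^n$, $A\ge2$ actions, a horizon $H$, an initial distribution, and one unknown tuple of $k$-juntas per action, which gives that action's transitions. A* **reward function** *is a known sequence $r_1,\dots,r_H\ge0$ of functions of state and action with $\sum_t\max r_t\le1$.*

We fix $k\ge1$ and take $\epsilon,\delta\in(0,1)$. Constants may depend on $k$. The notation $\tilde O$ hides powers of logarithms of $n,A,H,1/\epsilon,1/\delta$ and the sample size, but never of $K$.

For finite measures, let $\mathrm{aff}(P,P')=\sum\sqrt{PP'}$. For distributions, let $h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2=2-2\,\mathrm{aff}(P,P')$. We use the standard facts that $1-\mathrm{aff}\le\mathrm{TV}\le h$ and that $h^2$ is subadditive over products. For bits with means $p+p'\le3/2$,
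$$h^2(p,p')\le\frac{(p-p')^2}{p+p'}+\frac{(p-p')^2}{2-p-p'}\le\frac{4(p-p')^2}{p+p'},\tag{1}$$
with $0/0=0$.

## Joint Structure-Learning Problem

**Definition 2 (Joint Structure-Learning Problem)** *The learner is given a family $\mathcal V$ of at most $K$ functions $\{0,1\}^n\to[0,1]$, where $K=\infty$ is allowed. It then sees $N$ independent pairs with $x_t\sim\nu$ and $y_t\sim T_f(\cdot|x_t)$. Both $\nu$ and $f$ are unknown. For every query $x$, it returns either $\emptyset$ or an estimate of $T_fV(x)$ for each $V\in\mathcal V$.*

**Definition 3** *The learner is* **admissible with learning complexity** *$\zeta$ if, for all $\mathcal V,\nu,f,N$:*

1. *For every fixed $x$, the probability that it returns some estimate with error above $\epsilon$ is at most $\delta$.*
2. *For a fresh $x\sim\nu$, it returns $\emptyset$ with probability at most $\zeta/(N+1)$.*

We allow $\zeta$ to grow polylogarithmically with $N$. The first condition applies even outside the support of $\nu$, which is what makes refusals useful for exploration. Estimates are always clipped to $[\min V,\max V]$.

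## Sparse Position-Pair Statistics

The idea is simplest when all probabilities are far from 0 and 1. Juntas span a space of dimension $O(n^k)$, so least squares gives a rough but unbiased estimate of each $f_i(x)$. Coins tossed with these estimates as their biases form an almost exact sample of the next state, even though the estimated model is poor.

Near 0 and 1, the variance of such an estimate can greatly exceed $f_i(x)$. We reduce it by using only inputs that agree with $x$ on a second set of $k$ positions. This leads to pairs of position sets, as in SLF-Rmax. We show that $\tilde O(n^k)$ of the $n^{2k}$ pairs serve all factors at once.

Both predictors split their data into a *pilot batch* and $2R$ *test batches*, each of size $m=\lfloor N/(2R+1)\rfloor$. If $m<2$ they refuse, which their bounds permit. By decreasing $\delta$, we assume $\delta\le1/(N+1)$.

**Lemma 1** *For some $\beta=O(\log(nN/\delta))$ with $\beta\ge2$, the pilot batch yields $k$-juntas $q_1,\dots,q_n$ such that, with probability at least $1-\delta/2$, for all $i$:*

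- *(i) $E_\nu h^2(f_i(x),q_i(x))\le\beta/m$;*
- *(ii) $\sum_t h^2(f_i(x_t),q_i(x_t))\le\beta$ in each test batch.*

**Proof:** We use the likelihood argument of Wong & Shen (1995). Among juntas with values in $\{0,m^{-2},\dots,1\}$, let $q_i$ maximize $\prod_t(\Pr_q(y_t(i)|x_t)+m^{-2})$. Rounding $f_i$ shows that the maximum is at least the true likelihood. Apply Markov's inequality to the square root of the ratio. A fixed $q$ reaches the true likelihood with probability at most $(1-\frac12E_\nu h^2(f_i,q)+2/m)^m$. A union bound over $n^{k+1}(m^2+1)^{2^k}$ choices of $(i,q)$ gives (i). After enlarging $\beta$, Chernoff's bound gives (ii). □

Call this the *good event*. It does not involve the test outputs. The next lemma is the exponential-shift clustering of Miller et al. (2015).

**Lemma 2** *For every finite pseudometric space $\mathcal G$ and $\rho>0$, there is a map $c:\mathcal G\to\mathcal G$ with $\mathrm{dist}(g,c(g))\le\rho\ln(2|\mathcal G|)$ for all $g$, such that*
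$$\mathcal E=\{(g',c(g)):\mathrm{dist}(g,g')\le\rho\}$$
*has at most $23|\mathcal G|$ elements.*

**Proof:** Draw independent exponentials $\xi_u$ of mean $\rho$, and let $c(g)$ maximize $\xi_u-\mathrm{dist}(g,u)$. Then $\mathrm{dist}(g,c(g))\le\max_u\xi_u$, so the first claim holds with probability at least $1/2$.

If $(g',u)\in\mathcal E$, the score of $u$ at $g'$ is within $2\rho$ of the best. Given the other shifts, this event is at most $e^2$ times as likely as $u=c(g')$. Hence $E|\mathcal E|\le e^2|\mathcal G|$, and the second claim fails with probability less than $1/2$. □

Now fix a test batch, a query $x$, and $\lambda\in(0,1]$. Whenever $q_i(x)>1/2$, exchange the labels 0 and 1 of output $i$, so that $q_i(x)\le1/2$. For weights $w_{it}$ and a function $F$, write
$$\sigma_i(F)=\lambda^{-1}\sum_t w_{it}^2F(x_t),\qquad e_i=(\sqrt{f_i}-\sqrt{q_i})^2.$$

**Lemma 3** *There is a rule, using only the pilot, the batch inputs and $x$, that either refuses or returns weights such that:*

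- *(a) $|w_{it}|\le\lambda$ and $\sum_tw_{it}^2\le\lambda$.*
- *(b) On the good event, $\sum_tw_{it}f_i(x_t)=f_i(x)$, and likewise for $q_i$.*
- *(c) On the good event, $e_i\le\beta\lambda$ at $x$ and at every $x_t$ with $w_{it}\ne0$.*

*Moreover, for $x\sim\nu$:*

- *(d) The rule refuses with probability $\tilde O(n^k/(\lambda m))$.*
- *(e) Let $\eta_i=(\sigma_i(f_i)-4f_i(x))_++e_i(x)+\sigma_i(e_i)$, with $\eta_i=0$ upon refusal or off the good event. Then $E\eta_i=\tilde O(1/m)$.*

**Proof:** Put $x_0=x$. The proof has five steps.

*Rounding.* Since $q_i$ has at most $2^k$ values, there is $\xi\in[0,1)$ such that $\log_2v-\xi$ is at least $2^{-k-1}$ from every integer, for every nonzero value $v$ of $q_i$. Let $\psi_i(p)=2^{\lfloor\log_2p-\xi\rfloor}$, replaced by 0 if $p=0$ or the result is below $1/m$. Then
$$\psi_i(p)\le p\le4\psi_i(p)+4/m,\qquad|\psi_i(f_i)-\psi_i(q_i)|\le Ce_i,\tag{2}$$
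for a constant $C$. For the last inequality, note that if the rounded values differ, then either one original value is zero or the larger is at least $2^{2^{-k-1}}$ times the smaller. In both cases the larger is $O(e_i)$.

*Choosing pairs.* Let $\mathcal G$ consist of the juntas with values in $\{0\}\cup\{2^{-j}:1\le2^j\le m\}$, each labeled with a set $S(g)$ of $k$ positions that determines it. Thus $|\mathcal G|=\tilde O(n^k)$. Apply Lemma 2 with
$$\mathrm{dist}(g,g')=\sum_{t=0}^m|g(x_t)-g'(x_t)|,\qquad\rho=C(\beta+1),$$
choosing $c$ as a function of this pseudometric alone.

Take as features the indicators of all settings of $S(g)\cup S(g')$ for $(g,g')\in\mathcal E$. There are $d=\tilde O(n^k)$ of them, and their span $W$ contains every $k$-junta.

Label $\psi_i(f_i)$ and $\psi_i(q_i)$ with the parent sets of $f_i$ and $q_i$. Let $g_i=c(\psi_i(q_i))$, and let $M_i$ indicate agreement with $x$ on $S(g_i)$. We have $(\psi_i(q_i),g_i)\in\mathcal E$. On the good event, (2) also gives $(\psi_i(f_i),g_i)\in\mathcal E$. Hence $q_iM_i$ and $f_iM_i$ lie in $W$.

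*Discarding influential inputs.* For $t\in I\subseteq\{0,\dots,m\}$, the leverage of $t$ in $I$ is
$$\max\Big\{u(x_t)^2:u\in W,\ \sum_{t'\in I}u(x_{t'})^2\le1\Big\}.$$
Starting from all indices, delete indices of leverage above $\lambda/2$, one at a time (compare Cohen et al. 2015). Leverage can only fall when a set grows. The process therefore ends at the unique largest set $I$ with all leverages at most $\lambda/2$. Refuse if $0\notin I$.

List the deleted feature vectors $z_1,z_2,\dots$ in reverse order of deletion. Each $z_j$ has leverage above $\lambda/2$ among $z_1,\dots,z_j$. Call it *new* if it lies outside the span of its predecessors. On the span of the list, $\sum_{\text{new}}z_jz_j^\top$ has determinant at least 1, since this is a nonzero integer Gram determinant.

Add the other vectors in order. Later new vectors do not affect their leverages, by linear independence. Each addition thus multiplies the determinant by $(1-\text{leverage})^{-1}\ge e^{\lambda/2}$. The final determinant is at most $((m+1)d)^d$, so $\tilde O(d/\lambda)$ indices were deleted. The construction is symmetric in $x_0,\dots,x_m$, which proves (d).

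*Weights.* Let $\Pi$ be the orthogonal projection onto the restriction of $W$ to $I$. Its diagonal entries are the leverages. Set
$$w_{it}=\frac{M_i(x_t)\,\Pi_{0t}}{1-\Pi_{00}}\quad\text{for }t\in I\setminus\{0\},$$
and $w_{it}=0$ otherwise. Part (a) follows from $|\Pi_{0t}|\le\lambda/2$ and $\sum_{t\ne0}\Pi_{0t}^2=\Pi_{00}(1-\Pi_{00})$. Part (b) holds because $\Pi$ fixes $f_iM_i$ and $q_iM_i$. Applying the leverage bound to $\sqrt{f_i}-\sqrt{q_i}\in W$ gives $e_i\le\frac\lambda2(\beta+1)$ on $I$, which proves (c).

*Variance.* Let $\Delta=|\psi_i(f_i)-g_i|$. If $M_i(x_t)=1$, then $g_i(x_t)=g_i(x)$, so (2) gives
$$f_i(x_t)\le4\big(f_i(x)+\Delta(x)+\Delta(x_t)\big)+4/m.$$
Hence $\eta_i\le F(x)+\sigma_i(F)+4/m$, where $F=4\Delta+e_i$.

Fix a pilot satisfying (i) and one of the two labelings of output $i$. Then $F$ depends symmetrically on the $m+1$ inputs, and (2) and Lemma 2 give $E\sum_{t=0}^mF(x_t)=\tilde O(1)$. We have $w_{it}^2\le4\Pi_{0t}^2$ and $\sum_{t'}\Pi_{t't}^2\le\lambda/2$. Averaging over which input is the query therefore gives
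$$E\big[\mathbf 1\{0\in I\}\,(F(x)+\sigma_i(F))\big]\le\frac3{m+1}E\sum_{t=0}^mF(x_t).$$
Summing over the two labelings proves (e). □

## Two Admissible Algorithms

### Few Functions

The estimates $\sum_tw_{it}y_t(i)$ may be negative, so we cannot toss coins with them. We show instead that the data distinguish hypotheses nearly as well as true samples at $x$ would. The argument adapts the tensorization of "less noisy" channel comparisons (Polyanskiy & Wu 2017) to allow an error term.

Take $\lambda=1/(1600\beta)$. If fewer than $R$ test batches return weights, refuse. Otherwise keep the first $R$ that do, and condition on the pilot and all inputs. Let $\mathcal F$ be the set of tuples $f$ satisfying (b) and (c) in every kept batch. It contains the truth on the good event. For batch $b$, let
$$\theta_{ib}(f)=(\sigma_{ib}(f_i)-4f_i(x))_+\in[0,1].$$
Call $f$ *tame* if $\sum_{i,b}\theta_{ib}(f)\le R\epsilon^2/1000$.

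**Lemma 4** *For every $V$ and $v$, there is a test with error probability at most $3e^{-R\epsilon^2/30}$ that accepts every tame $f\in\mathcal F$ with $|T_fV(x)-v|\le\epsilon/4$ and rejects every $f\in\mathcal F$ with $|T_fV(x)-v|\ge\epsilon$.*

**Proof:** On a finite sample space, the optimal sum of worst-case testing errors is the supremum of $1-\mathrm{TV}$ between finite mixtures from the two hypotheses (Le Cam 1986). It suffices to bound the affinity of any two such mixtures.

*One factor and one batch.* Drop the indices $i,b$, and write $p=f(x)$ and $\sigma=\sigma(f)$. Let $\underline p,\underline\sigma$ be their infima over $\mathcal F$, and set
$$X=\Big(\sum_tw_ty_t-\underline p,\ \ \lambda^{-1}\sum_tw_t^2y_t-\underline\sigma\Big).$$
Its mean is $(p-\underline p,\sigma-\underline\sigma)$, and each coordinate has variance at most $\lambda\sigma$. By (c) and the triangle inequality, $\sqrt p$ and $\sqrt\sigma$ each vary by at most $2\sqrt{\beta\lambda}$ over $\mathcal F$. Thus $(p-\underline p)^2\le16\beta\lambda p$, and similarly for $\sigma$. It follows that $E_f|X|^2\le18\beta\lambda(p+\sigma)$.

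Take any two priors on $\mathcal F$, with data laws $D_0,D_1$ and averages $p_j,\sigma_j,\theta_j$. Let $u=36\beta\lambda\,h^2(D_0,D_1)$. Cauchy–Schwarz gives
$$|E_0X-E_1X|^2\le2h^2(D_0,D_1)\,(E_0|X|^2+E_1|X|^2),$$
and therefore
$$(p_0-p_1)^2+(\sigma_0-\sigma_1)^2\le u(p_0+p_1+\sigma_0+\sigma_1).$$
Using $u(\sigma_1-\sigma_0)\le(\sigma_1-\sigma_0)^2+u^2$ and $\sigma_0\le4p_0+\theta_0$, we obtain
$$(p_0-p_1)^2\le u\big(9(p_0+p_1)+2(\theta_0+u)\big).$$
The ratio $(p_0-p_1)^2/(p_0+p_1)$ is thus at most $11u$ if $p_0+p_1>\theta_0+u$. Otherwise it is at most $p_0+p_1\le\theta_0+u$. By (c), $p_0,p_1\le3/4$, so (1) and our choice of $\lambda$ give
$$h^2(p_0,p_1)\le4\theta_0+44u\le4\theta_0+h^2(D_0,D_1).$$

Let $Y_j$ be the law of a bit with mean $p_j$. Form the measure $\tilde Y_0$ by adding mass $8\theta_0$ to each outcome of $Y_0$. Since $\sqrt{a+8\theta_0}\ge\sqrt a+2\theta_0$ for $a\in[0,1]$,
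$$\mathrm{aff}(D_0,D_1)\le\mathrm{aff}(Y_0,Y_1)+2\theta_0\le\mathrm{aff}(\tilde Y_0,Y_1).\tag{3}$$

*All factors and batches.* Each measure at the two ends of (3) is linear in its prior. By homogeneity, the inequality between the ends also holds for unnormalized priors.

Under each $f$, the $nR$ blocks of outputs are independent. Replace them one at a time by single bits with means $f_i(x)$, adding mass $8\theta_{ib}(f)$ to each outcome under the first hypothesis. Fixing the outcomes of all other blocks only reweights the two priors. Hence (3), summed over these outcomes, shows that no replacement decreases the affinity.

*The final comparison.* We now have $R$ vectors in $\{0,1\}^n$. Under the second hypothesis they are independent draws from $T_f(\cdot|x)$. Under the first, vector $b$ has this law plus extra mass at most $e^{16\theta_b}-1$, where $\theta_b=\sum_i\theta_{ib}(f)$. The total mass is then at most $e^{0.016R\epsilon^2}$.

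Let $B$ be the event that the average of $V$ over the vectors is within $\epsilon/2$ of $v$. Under the second hypothesis, Hoeffding's inequality bounds its probability by $e^{-R\epsilon^2/2}$. Under the first, the integral of $e^{\pm\epsilon(V-T_fV(x))}$ over vector $b$ is at most
$$e^{\epsilon^2/8}+3(e^{16\theta_b}-1)\le e^{\epsilon^2/8+48\theta_b}.$$
The complement of $B$ thus has mass at most $2e^{(-1/4+1/8+0.048)R\epsilon^2}$. These bounds pass to mixtures. Cauchy–Schwarz on $B$ and on its complement bounds the affinity by $3e^{-R\epsilon^2/30}$. □

The algorithm runs this test for each $V\in\mathcal V$ and each multiple $v$ of $\epsilon/4$ in $[0,1]$. It reports an accepted value for each $V$, and refuses if some $V$ has none.

**Theorem 1** *For a suitable $R$, this algorithm is admissible with*
$$\zeta=\tilde O\Big((1+\ln K)\Big(\frac{n^k}{\epsilon^2}+\frac n{\epsilon^4}\Big)\Big).$$

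**Proof:** Choose $R=O(\epsilon^{-2}\ln(2K/(\epsilon\delta)))$ so that the testing errors total at most $\delta/2$. On the good event, and absent such an error, all accepted values are accurate. This gives the first condition.

In that case, a refusal requires that more than half the batches refuse or that the truth is not tame. By (d), (e) and Markov's inequality, these events have probabilities $\tilde O(n^k/m)$ and $\tilde O(n/(\epsilon^2m))$. Finally, $1/m=O(R/(N+1))$ and $\delta\le1/(N+1)$. □

### All Functions

For large $K$, it is cheaper to test whether the pilot is accurate at $x$. Estimating and then testing is a standard route to confidence sets (Robins & van der Vaart 2006). Our statistic adapts the $\chi^2$ tests of Acharya, Daskalakis, & Kamath (2015) and Canonne et al. (2017). The latter test a product distribution with $O(\sqrt n/\epsilon^2)$ direct samples, whereas we may have no sample at $x$.

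Take $\lambda=c_0\epsilon^2/\sqrt{\beta n}$ for a small constant $c_0$, and $R=O(\log(2/\delta))$. In a batch that returns weights, set
$$X_{it}=\big(w_{it},\,w_{it}^2/\lambda\big)\,\big(y_t(i)-q_i(x_t)\big),\qquad\kappa_i=q_i(x)+\sigma_i(q_i)+\epsilon^2/n,$$
$$\hat\chi=\sum_i\kappa_i^{-1}\sum_{t\ne t'}\langle X_{it},X_{it'}\rangle.$$
The batch *approves* if $\hat\chi\le2\epsilon^2$ and
$$\sum_i(\kappa_i-17q_i(x))_+\le2\epsilon^2.\tag{4}$$
If more than half of the test batches approve, report $T_qV(x)$ for every $V$. Otherwise refuse.

**Theorem 2** *Run with $\epsilon/21$ in place of $\epsilon$, this algorithm is admissible for $K=\infty$ with $\zeta=\tilde O(n^{k+1/2}/\epsilon^2)$.*

**Proof:** Condition on a pilot and inputs in the good event. By (b),
$$\mu_i:=\sum_tEX_{it}=\big(f_i(x)-q_i(x),\ \sigma_i(f_i)-\sigma_i(q_i)\big).$$
Let $\chi=\sum_i|\mu_i|^2/\kappa_i$ and $\tau_i=2\lambda(\sigma_i(f_i)+\sigma_i(q_i))/\kappa_i$. By (a), $\sum_tE|X_{it}|^2\le\tau_i\kappa_i$. Since $\tau_i\le4\lambda+2\lambda|\mu_i|/\kappa_i$ and $\kappa_i\ge\epsilon^2/n$,
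$$\|\tau\|_2\le4\lambda\sqrt n+2\lambda\sqrt{n\chi}/\epsilon\le5c_0\beta^{-1/2}(\chi+\epsilon^2).$$
By (c), $(f_i-q_i)^2\le2\beta\lambda(f_i+q_i)$ wherever $w_{it}\neq0$. Hence
$$|E\hat\chi-\chi|=\sum_{i,t}|EX_{it}|^2/\kappa_i\le2\beta\lambda\sqrt n\,\|\tau\|_2\le10c_0^2(\chi+\epsilon^2).$$

Expand the inner sum of $\hat\chi$ in the centered variables $X_{it}-EX_{it}$. Its linear part has variance at most $8\tau_i\kappa_i(|\mu_i|^2+\tau_i\kappa_i)$. Its quadratic part is uncorrelated with the linear part and has variance at most $2\tau_i^2\kappa_i^2$. The factors are independent, so
$$\operatorname{Var}\hat\chi\le8\chi\|\tau\|_2+10\|\tau\|_2^2.$$
For small $c_0$, Chebyshev's inequality gives, with probability at least $0.9$,
$$|\hat\chi-\chi|\le(\chi+\epsilon^2)/4.\tag{5}$$

*Accuracy.* Approval and (5) imply $\chi\le3\epsilon^2$. At $x$, the ratio $(f_i-q_i)^2/(f_i+q_i)$ is at most $34|\mu_i|^2/\kappa_i$ if $\kappa_i\le34(f_i+q_i)$. Otherwise it is at most $f_i+q_i\le\kappa_i-17q_i$. By (1) and (4), $\sum_ih^2(f_i(x),q_i(x))\le416\epsilon^2$, so the total variation distance is at most $21\epsilon$. If the distance is larger, the batches therefore approve independently with probability at most $0.1$ each. Hoeffding's inequality gives the first condition.

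*Refusals.* The inequalities $q_i\le2f_i+2e_i$ and $f_i\le2q_i+2e_i$ give $\sigma_i(q_i)\le16q_i(x)+16\eta_i$. So (4) holds if $16\sum_i\eta_i\le\epsilon^2$.

Each coordinate of $\mu_i$ has the form $a-b$, with $b\le\kappa_i$ and $(\sqrt a-\sqrt b)^2\le\min\{\eta_i,\beta\lambda\}$. Thus $(a-b)^2\le\eta_i(8\kappa_i+2\beta\lambda)$, and $\chi=O(\sqrt{\beta n})\sum_i\eta_i$.

Call a batch *favorable* if it returns weights, satisfies (4), and has $\chi\le\epsilon^2$. For $x\sim\nu$, (d) and (e) show that the good event holds and a given batch is unfavorable with probability $\tilde O(n^{k+1/2}/(\epsilon^2m))$. By Markov's inequality, four times this bounds the corresponding probability that over a quarter of the batches are unfavorable. Otherwise, (5) and Hoeffding's inequality give an approving majority except with probability $\delta$. □

## The General Reinforcement-Learning Algorithm

We are given a family $\mathcal R$ of at most $K$ reward functions and must return a policy for each. The *loss* is the supremum, over $\mathcal R$, of the suboptimality of these policies.

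A predictor's functions must be fixed before its data are drawn, so we cannot replan after every refusal. Instead, we explore with exponential weights at each state, which needs a number of rounds independent of $n$. This scheme follows Even-Dar, Kakade, & Mansour (2009) and the on-policy optimistic version of Liu et al. (2023b). The function $U$ below rewards refusals. The functions $V^r$ plan for the tasks and treat refusals pessimistically.

Set $\epsilon_1=\epsilon/(10H^2)$, $\delta=\epsilon_1A^{-H}$ and $J=\lceil2\epsilon_1^{-2}\ln A\rceil$. Use a learner that is admissible for $K+1$ functions with parameters $\epsilon_1,\delta$, and choose $N\ge A\zeta/\epsilon_1$.

**Algorithm 1**

Let $\pi_1$ be the uniform policy. For $j=1,\dots,J$:

1. Set $U_{j,H+1}=0$ and $V^r_{j,H+1}=0$ for all $r\in\mathcal R$.
2. For $t=H,\dots,1$:
   - Run $\pi_j$ for $N$ new episodes. For each action $a$, give the step-$t$ transitions that used $a$ to a new learner, with functions $U_{j,t+1}$ and all $V^r_{j,t+1}$.
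   - If that learner answers at $s$, let $U_{j,t}(s,a)$ be its estimate for $U_{j,t+1}$, and let $V^r_{j,t}(s,a)$ be $r_t(s,a)$ plus its estimate for $V^r_{j,t+1}$.
   - If it refuses, set $U_{j,t}(s,a)=(H-t+1)/H$ and $V^r_{j,t}(s,a)=0$.
   - Set $U_{j,t}(s)=\sum_a\pi_{j,t}(a|s)U_{j,t}(s,a)$ and $V^r_{j,t}(s)=\max_aV^r_{j,t}(s,a)$.
3. Set $\pi_{j+1,t}(a|s)\propto\pi_{j,t}(a|s)\exp(\epsilon_1U_{j,t}(s,a))$.

For reward $r$, return the policy that draws $j$ uniformly and then acts greedily for $V^r_j$.

### Theoretical Analysis

**Theorem 3** *Algorithm 1 has expected loss at most $\epsilon$. With the better of Theorems 1 and 2, it uses*
$$\tilde O(An^kL)\cdot(H/\epsilon)^{O(1)}$$
*episodes, where the exponent of $H/\epsilon$ does not depend on $k$.*

**Proof:** Clipping ensures $0\le V^r_{j,t}\le1$ and $0\le U_{j,t}\le(H-t+1)/H$. Each learner's functions are fixed before its episodes are drawn. Given the recorded actions, its samples are independent and identically distributed.

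Call $(t,s,a)$ *wrong* in round $j$ if some estimate there has error above $\epsilon_1$. Let $b_j$ be $H\epsilon_1$ plus $A^H$ times the expected number of wrong triples met by the uniform policy. Then $Eb_j\le2H\epsilon_1$. No policy makes a trajectory more than $A^H$ times as likely as the uniform policy does, an observation used by Kearns, Mansour, & Ng (2000). Thus $b_j$ bounds the expected total error of the answers along an episode of *any* policy, even one that depends on the data.

Let $\phi_j(\pi)$ be the expected number of round-$j$ refusals met by $\pi$. If an action has probability $p$ at step $t$ and is recorded $N_a$ times, then $E[p/(N_a+1)]\le1/(N+1)$. Hence $E\phi_j(\pi_j)\le HA\zeta/(N+1)\le H\epsilon_1$.

Fix the data. For any $\pi$, telescoping gives
$$E_\pi\sum_t\big[U_{j,t}(s_t,a_t)-U_{j,t+1}(s_{t+1})\big]=E\,U_{j,1}(s_1)+E_\pi\sum_t\big[U_{j,t}(s_t,a_t)-U_{j,t}(s_t)\big].$$
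A refusal contributes between $1/H$ and 1 on the left. The left side therefore lies between $\phi_j(\pi)/H-b_j$ and $\phi_j(\pi)+b_j$. For $\pi=\pi_j$ the last term vanishes, so $E\,U_{j,1}(s_1)\le\phi_j(\pi_j)+b_j$.

The regret bound for exponential weights gives, for all $t,s,a$,
$$\sum_j\big[U_{j,t}(s,a)-U_{j,t}(s)\big]\le\frac{\ln A}{\epsilon_1}+\frac{J\epsilon_1}8\le J\epsilon_1.$$
Combining these facts and taking expectations over the data,
$$E\sup_\pi\frac1J\sum_j\phi_j(\pi)\le H(H\epsilon_1+4H\epsilon_1+H\epsilon_1)=6H^2\epsilon_1.$$

Now telescope $V^r_{j,t}(s_t,a_t)-r_t(s_t,a_t)-V^r_{j,t+1}(s_{t+1})$, which lies in $[-1,0]$ at a refusal. Along the greedy policy, this shows that its value is at least $E\,V^r_{j,1}(s_1)-b_j$. Along an optimal policy $\pi^*_r$, using $V^r_{j,t}(s,a)\le V^r_{j,t}(s)$, it shows that the optimal value is at most $E\,V^r_{j,1}(s_1)+\phi_j(\pi^*_r)+b_j$. Averaging over $j$, the expected loss is at most $6H^2\epsilon_1+4H\epsilon_1\le\epsilon$.

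The algorithm uses $JHN$ episodes. In both predictors, $\delta$ enters only through $R$ and $\beta$, and $\zeta$ is at most cubic in $\ln(1/\delta)=H\ln A+\ln(1/\epsilon_1)$. The bound follows. □

## Lower Bounds

We hide a small perturbation of many outputs behind one conjunction of $k$ inputs. The perturbation is the standard one for testing product distributions (Canonne et al. 2017).

**Theorem 4** *Let $\epsilon\le1/800$ and let $n$ be large enough in terms of $k$.*

1. *For $\delta\le0.1$, every admissible learner has $\zeta=\Omega(n^kL/\epsilon^2)$ at some sample size of this order.*
2. *For $A\ge4$ and $H\ge2k\log_2n+2$, there are at most $K$ reward functions for which expected loss $\epsilon$ requires $\Omega(An^kL/\epsilon^2)$ timesteps.*
3. *Consider one trial without resets, with discount $\gamma\in[1/2,1)$ and known rewards in $[0,1]$. Suppose a deterministic algorithm's policy is more than $\epsilon$ suboptimal on at most $B$ timesteps, with probability $0.9$, in every factored-state MDP of in-degree $k$. Then $B=\Omega(An^{k+1/2}/\epsilon^2)$.*

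**Proof:** We may assume $K\le\lceil e^{\sqrt n}\rceil$, and we take equality in part 3.

*The perturbation.* Choose an odd $\ell\in[n/5,n/4]$ and let $\alpha=400\epsilon/\sqrt\ell$. For $\omega\in\{0,1\}^\ell$, let $P_\omega$ make each bit agree with $\omega$ independently with probability $(1+\alpha)/2$. Let $V_\omega$ indicate that a majority of bits agree with $\omega$.

When the agreement probability is $p\in[\frac12,\frac{1+\alpha}2]$, the mean of $V_\omega$ has derivative
$$\ell\binom{\ell-1}{(\ell-1)/2}(p(1-p))^{(\ell-1)/2}\ge\sqrt\ell/2.$$
Its mean under $P_\omega$ is therefore $\frac12+G$ with $G\ge100\epsilon$.

Let $t_0=\lfloor L/(500\alpha^2\ell)\rfloor$, and draw a list $\mathcal W$ of $K$ independent uniform vectors. Compare $t_0$ uniform samples with $t_0$ samples from $P_\omega$, for one $\omega$ chosen uniformly from $\mathcal W$. Separating equal and unequal list indices in the second moment, the expected $\chi^2$ divergence is at most
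$$\frac{e^{t_0\alpha^2\ell}-1}K+\cosh(t_0\alpha^2)^\ell-1\le\frac e{500}+e^{10^{-5}}-1<0.0064.$$
Fix a list that meets this bound. The total variation distance is then at most $0.04$.

An *address* is a setting of $k$ disjoint groups of input bits, with exactly one 1 per group. We use groups of size between $n/(8k)$ and $n/(4k)$. There are $\Omega(n^k)$ addresses, each recognized by a conjunction of $k$ bits. A *site* is an address in part 1, and an address together with a probing action in parts 2 and 3. Let $Z$ be the number of sites.

In the *null* model, $\ell$ designated outputs $y$ are always uniform. In the model *planted* at $z$, they have law $P_\omega$ at site $z$, with $\omega$ uniform in $\mathcal W$. Unused factors are constant. Let $N_z$ count the uses of $z$. Drawing its first $t_0$ outputs in advance shows that, for every observable event $F$,
$$\Pr\nolimits_z(F,\ N_z\le t_0)\ge\Pr\nolimits_0(F,\ N_z\le t_0)-0.04.\tag{6}$$

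*Part 1.* Let $\nu$ be uniform on addresses, $\mathcal V=\{V_\omega:\omega\in\mathcal W\}$, and $N=\lfloor Z(t_0+1)/10\rfloor$. Then $\Pr_0(N_z>t_0)\le0.1$ for every $z$. Let $F$ be the event that the learner answers at $z$ with all estimates within $\epsilon$ of $1/2$. This is an error in the planted model, so (6) gives $\Pr_0(F)\le0.24$. Any other answer is an error in the null model. The learner thus refuses with probability at least $0.66$ under the null, and $\zeta\ge0.66(N+1)$.

*Part 2.* Use groups of size $2^b$. Read an address as a string of $kb$ digits, where group $j$ encodes digits $j,j+k,\dots$. Three actions respectively keep the string, rotate it, and flip its first digit. Each permutes the address factors, and together they reach any address within $2kb$ steps.

The other actions are probes and keep the address. One more factor $g$, initially 0, is set to 1 by a probe and is otherwise copied. Task $\omega\in\mathcal W$ pays $\frac12V_\omega(y)+20\epsilon(1-g)$ at step $H$.

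The probability $p$ that a given policy ever probes is the same in all these models. Its suboptimality under the null is $20\epsilon p$. For the planted task it is at least $(1-p)(G/2-20\epsilon)\ge30\epsilon(1-p)$.

Let $F$ be the event that every returned policy has $p\le1/2$. Expected loss at most $\epsilon$ implies $\Pr_0(F)\ge0.9$. With at most $Z(t_0+1)/10$ timesteps, some site has $\Pr_0(N_z>t_0)\le0.1$. By (6), $\Pr_z(F)\ge0.76$. The expected loss in the planted model then exceeds $11\epsilon$, a contradiction.

*Part 3.* Give the groups distinct prime sizes and rotate each at every step, so that all addresses recur. Add $\ell$ factors $u$ that are redrawn uniformly at every step, and $\ell$ factors $u'$ that copy the previous $u$. Action 0 is safe and the others are probes. The reward is $\frac12V_{u'}(y)+2\epsilon\mathbf 1\{a=0\}$. An action affects only the current and next rewards.

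Under the null, each probe loses $2\epsilon$, so for a deterministic algorithm it counts toward $B$. Suppose $B\le Z(t_0+1)/10$. With probability at least $0.9$, at most a tenth of the sites are used more than $t_0$ times. Some site therefore has $\Pr_0(N_z\le t_0)\ge0.81$, and (6) gives $\Pr_z(N_z\le t_0)\ge0.77$.

In the planted model, the address of $z$ almost surely occurs together with $u=\omega$ infinitely often. At each such step, any action other than the probe of $z$ loses at least $\gamma G/2-2\epsilon>\epsilon$. The algorithm thus errs infinitely often with probability at least $0.77$, a contradiction. □

**Corollary 1** *Fix $k$ and $\epsilon\le1/800$. Let $A\ge4$, and let $H\ge2k\log_2n+2$ be polylogarithmic in $n$. The optimal number of episodes for $K$ tasks is $\tilde\Theta(An^k\min\{1+\ln K,\sqrt n\})$. It is $\tilde\Theta(An^k)$ for one task and $\tilde\Theta(An^{k+1/2})$ for all tasks.*

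## Conclusion

The price of having $n$ unknown structures instead of one depends on how many expectations must be certified. It is polylogarithmic for one, grows with the logarithm of their number, and stops at $\sqrt n$. Open problems include the optimal dependence on horizon and accuracy, efficient computation, the extension to decision trees, and an upper bound matching part 3 of Theorem 4 without resets.

## References

Acharya, J.; Daskalakis, C.; and Kamath, G. 2015. Optimal testing for properties of distributions. In *NIPS*.

Canonne, C.; Diakonikolas, I.; Kane, D.; and Stewart, A. 2017. Testing Bayesian networks. In *COLT*.

Cohen, M. B.; Lee, Y. T.; Musco, C.; Musco, C.; Peng, R.; and Sidford, A. 2015. Uniform sampling for matrix approximation. In *ITCS*.

Diuk, C.; Li, L.; and Leffler, B. R. 2009. The adaptive k-meteorologists problem and its application to structure learning and feature selection in reinforcement learning. In *ICML*.

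Even-Dar, E.; Kakade, S. M.; and Mansour, Y. 2009. Online Markov decision processes. *Mathematics of Operations Research* 34.

Jin, C.; Krishnamurthy, A.; Simchowitz, M.; and Yu, T. 2020. Reward-free exploration for reinforcement learning. In *ICML*.

Kearns, M.; Mansour, Y.; and Ng, A. Y. 2000. Approximate planning in large POMDPs via reusable trajectories. In *NIPS 12*.

Le Cam, L. 1986. *Asymptotic Methods in Statistical Decision Theory*. Springer.

Liu, Q.; Netrapalli, P.; Szepesvári, C.; and Jin, C. 2023a. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. In *STOC*.

Liu, Q.; Weisz, G.; György, A.; Jin, C.; and Szepesvári, C. 2023b. Optimistic natural policy gradient: A simple efficient policy optimization framework for online RL. In *NeurIPS*.

Miller, G. L.; Peng, R.; Vladu, A.; and Xu, S. C. 2015. Improved parallel algorithms for spanners and hopsets. In *SPAA*.

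Polyanskiy, Y., and Wu, Y. 2017. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer.

Robins, J., and van der Vaart, A. 2006. Adaptive nonparametric confidence sets. *Annals of Statistics* 34.

Rosenberg, A., and Mansour, Y. 2021. Oracle-efficient regret minimization in factored MDPs with unknown structure. In *NeurIPS*.

Strehl, A. L.; Diuk, C.; and Littman, M. L. 2007. Efficient structure learning in factored-state MDPs. In *AAAI*.

Sun, W.; Jiang, N.; Krishnamurthy, A.; Agarwal, A.; and Langford, J. 2019. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. In *COLT*.

Wong, W. H., and Shen, X. 1995. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics* 23.

Zhang, X.; Ma, Y.; and Singla, A. 2020. Task-agnostic exploration in reinforcement learning. In *NeurIPS*.
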